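# Polynomial or Exponential: The Size of Reward Machines for Lexicographic ω-Regular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known reductions from k lexicographically ordered ω-regular objectives to a scalar reward use a number of states exponential in k. We determine for which properties this is necessary. For every ω-regular property, k interleaved copies either have reward machines with O(k³) states or require 2^Ω(k) states. The first case occurs exactly when the property is *splice-closed*, a decidable condition that all Streett conditions on letters satisfy. The small machines toss coins and are used only for training: an exactly optimal randomised strategy is decoded from their Q-table. Their parameters can need exponentially many bits, so the result bounds states rather than samples. The lower bound allows arbitrary rewards, discounts, coins and nondeterministic choices. It assumes only that optimal values rank MDPs correctly.

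## 1 Introduction

Model-free reinforcement learning (RL) optimises one scalar reward, whereas specifications often consist of many requirements of different importance. Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak [6] bridged this gap for lexicographic ω-regular objectives. They multiply the k automata, add a tracker with k bits, and pay weighted rewards. The learner's table thus grows exponentially with k. In their largest product, an MDP with 19 states becomes one with more than five million.

Consider a robot that serves k clients in order of priority. Here are two duties it might have towards client i:

- (a) if the client calls infinitely often, complete the client's delivery route infinitely often;
- (b) from some point on, never perform the client's task bᵢ as the next task for that client after aᵢ.

Both duties have small automata, and both lead to exponentially large products. We show that k duties of type (a) can be learned with polynomially many reward states, whereas k duties of type (b) cannot. More generally, we classify every ω-regular property.

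Call a property *splice-closed* if it ignores finite prefixes and if suitably long pieces of periodic words that satisfy it can be concatenated without violating it. Section 3.1 gives the formal definition. Our results are the following.

1. Every list of splice-closed objectives has reward machines of size polynomial in the sum of the sizes of semigroups that recognise them. For every finite MDP and all sufficiently small values of one hyperparameter, an exactly optimal strategy can be decoded from the Q-table (Theorem 1). For lexicographic Streett conditions on letters with d pairs in total, O(d³) states suffice.
2. For every other ω-regular property, k interleaved copies need 2^Ω(k) states in any family of reward machines whose optimal values rank MDPs correctly (Theorem 2).

Two qualifications apply to the first result. The deployed strategy is a small randomised controller that consults the Q-table; we do not claim that playing greedily in the training machine is optimal. Also, some probabilities in the machine are doubly exponentially small in a power of k. The lower bound places no restriction on precision, so the two results give a dichotomy for the number of states.

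**Our Approach.** Instead of monitoring all objectives, our machine occasionally *challenges* one of them, and the learner must then exhibit a finite piece of good behaviour. It might do so by violating another objective, so answers are challenged in turn, more rarely and at higher stakes. For splice-closed objectives, polynomially many levels suffice.

The gadget of [6] occasionally ends a training episode in a sink. We instead continue the episode in the part of the machine that evaluates more important objectives. The values of that part tell the learner which objectives may be ignored, and so replace the tracker.

For the lower bound, we turn a failure of splice-closure into MDPs in which some objective must fail, although the learner decides which one. An entropy argument shows that a small machine cannot distinguish them all from MDPs in which every objective holds.

**Related Work.** The closest work is [6]. Reward machines are due to Toro Icarte et al. [13]. Alur et al. [1] showed that even reachability needs rewards or discounts that depend on the MDP, which is why hyperparameters appear.

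When the MDP is known, lexicographic Streett objectives can be solved in polynomial time [4]. We borrow from that work the restriction to value-preserving actions. Lexicographic RL with vector rewards is studied in [12].

Challenges come from alternating good-for-MDP automata [7], which handle one Streett objective succinctly by adding a second player. Baier and Größer [2] used random challenges for succinct probabilistic automata on words. In our setting there is no second player, and the learner sees the coins and can exploit them. Our deployed strategy trades memory for randomness, as in [3]. The pointers in our lower bound are inspired by the index gadget of [11].

## 2 Preliminaries

**Markov Decision Processes.** An MDP M = (S, s₀, A, T) has finitely many states and actions. For each available action, T(s,a) is a distribution on Σ × S, where Σ is a finite alphabet. A *transition* is a tuple (s,a,σ,s′) of positive probability. An *end-component* (EC) is a nonempty set of state-action pairs whose transitions stay among its states and form a strongly connected graph. The union of two ECs that share a state is an EC.

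**Lexicographic Objectives.** Given ω-regular objectives φ₁,…,φₖ ⊆ Σ^ω, let p(s) = (p₁(s),…,pₖ(s)) be the lexicographically largest vector of satisfaction probabilities achievable from s. A finite-memory strategy attains it [4,5]. A language L is *prefix-independent* if uw ∈ L ⇔ w ∈ L for all u and w. For prefix-independent objectives, p(s) is the lexicographic maximum of E[p(s′) | s,a] over the actions a.

**Reward Machines.** A reward machine has a finite state set U, an initial state u₀, and finitely many *choices*. After seeing the letter σ and the next MDP state, the learner makes a choice b. It receives a real reward R(u,σ,b), and the machine moves to u′ with probability δ(u,σ,b)(u′). These probabilities sum to less than 1. The remainder leads to a sink with value 0, which models discounting. The optimal values satisfy V(s,u) = maxₐ Q(s,u,a), where

$$Q(s,u,a)=\sum_{\sigma,s'}T(s,a)(\sigma,s')\,\max_b\Big[R(u,\sigma,b)+\sum_{u'}\delta(u,\sigma,b)(u')\,V(s',u')\Big].$$

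This is a discounted problem that can be simulated on the fly, so Q-learning applies [14].

A family of machines is *faithful* if, for every finite set of MDPs, some member ranks them correctly: whenever one of the MDPs has a lexicographically larger p(s₀) than another, it has a larger V(s₀,u₀). This is a weak requirement. If a machine misranks two MDPs, then in the MDP that offers an initial choice between them, choosing the worse one maximises reward.

**Semigroups.** A morphism h from Σ⁺ onto a finite semigroup 𝒮 *recognises* L if membership of u₁u₂⋯ in L depends only on h(u₁), h(u₂), …. Every ω-regular language has such a morphism. Write x ≤ y if y is a factor of x. The equivalence classes of this preorder are the *J-classes*. We use two standard facts [10]:

- Two idempotents in one J-class have the forms xy and yx.
- If the J-class of y contains an idempotent, then yxy = y for some x.

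Let L be prefix-independent. An idempotent h(u) is *accepting* if u^ω ∈ L. By the first fact, either all idempotents of a J-class are accepting or none are. A J-class is *accepting* if it contains an accepting idempotent.

In what follows, a *graph* is finite, strongly connected, and has at least one edge, with edges labelled in Σ. Any two paths of a graph H are factors of a third. The images of its paths therefore have a least J-class J(H). Call H *winning* if J(H) is accepting.

A random walk on H with positive edge probabilities almost surely satisfies L if H is winning, and almost surely violates L otherwise. Indeed, it traverses a fixed path with image in J(H) infinitely often. By Ramsey's theorem, one of its suffixes splits into pieces that all map to one idempotent of J(H).

## 3 From Lexicographic Objectives to Learning in Polynomially Many States

We first give a local test for splice-closed objectives. We then build a machine for conjunctions, stack copies of it to obtain the lexicographic order, and decode a strategy.

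### 3.1 Splice-Closed Objectives

A *witness* is a semigroup element in an accepting J-class. We also use the term for words and paths with such an image.

**Definition.** An ω-regular language L is *splice-closed* if it is prefix-independent and, for some morphism recognising it, u^ω ∈ L holds whenever u is a concatenation of witnesses.

For example, let R ⊆ Σ and let K ⊆ Σ⁺ be regular. Consider the property "if letters of R occur infinitely often, then so do factors in K". Let h record the syntactic image for Σ\*KΣ\* and whether a letter of R occurs. Every witness avoids R or contains a factor in K, and concatenation preserves this. The property is therefore splice-closed. This covers Streett pairs and duty (a). Product morphisms show that splice-closed languages are closed under intersection.

In contrast, "the factor ab occurs finitely often" is not splice-closed. Suitable powers aⁿ and bⁿ are witnesses, but (aⁿbⁿ)^ω violates the property.

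**Lemma 1.** Let L be splice-closed. A graph H is winning if, and only if, each of its edges is the first edge of a witness path.

*Proof.* If H is winning, every path extends to one with image in J(H), which is a witness.

Conversely, call a path *spliced* if it is a concatenation of witness paths. Let X be a bottom strongly connected component (SCC) of the relation "there is a witness path from v to v′". Any two spliced paths starting in X are factors of a third, so their images have a least J-class J. Choose a spliced cycle z at a vertex v ∈ X with image in J. All powers of z have images in J, and z^ω ∈ L. Hence J is accepting.

We show by induction that zπ has its image in J for every path π from v. Suppose this holds for π. Then zπ is itself a witness path. The next edge e starts a witness path eπ′. The path zπeπ′ is spliced and has prefix z, so its image lies in J. The image of zπe lies between these two images, and hence also in J.

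Every path of H is a factor of some zπ, so J(H) = J. ∎

We allow objectives to be given as conjunctions. From now on, each φᵢ is an intersection of one or more splice-closed *components* L_c, with morphisms h_c onto semigroups 𝒮_c as in the definition. Write o(c) = i for the objective that owns component c, and put

$$N=\sum_c|\mathcal S_c|,\qquad D=\sum_c|\mathcal S_c|^2 .$$

**Lemma 2.** Let H₀ ⊆ ⋯ ⊆ H_D be graphs and I a set of components. Suppose that, for all c ∈ I and ℓ < D, every edge of H_ℓ starts a witness path for L_c in H_{ℓ+1}. Then some H_ℓ with ℓ < D is winning for all c ∈ I.

*Proof.* The *c-type* of H is the set of pairs (h_c(u), h_c(σ)) such that u is nonempty and uσ labels a path of H. Types are nonempty and grow with H. By the choice of D, some H = H_ℓ and H′ = H_{ℓ+1} have the same types for all c.

Fix c, and write h = h_c and J = J(H). Form an auxiliary directed graph with a σ-labelled edge h(u) → h(uσ) for every path label uσ of H with h(u) ∈ J. All its vertices lie in J, and each has an outgoing edge.

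Take an edge arising from a path labelled uσ. The last edge of that path starts a witness path σw in H′. Since H and H′ have the same type, every step of w can be followed in the auxiliary graph by a letter with the same image. Thus every auxiliary edge starts a witness path.

By Lemma 1, a bottom SCC Γ of the auxiliary graph is winning. Every path of Γ has image ≥ J, because it leads from an element of J to another. Moreover, a path of H that represents a vertex of Γ can be continued by a path with image in J, and Γ follows this continuation. Hence J(Γ) = J, and H is winning. ∎

### 3.2 From Conjunctions to Towers

We start with an idealised machine that has some knowledge of the MDP. Section 3.4 removes this knowledge.

A *task* consists of:

- an MDP and a set I of components;
- for each c ∈ I, a set W_c of states that no transition leaves, in which c is excused;
- a set of *permitted* transitions.

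An EC is *good* if all its transitions are permitted and, for each c ∈ I, it lies inside W_c or is winning for L_c. Let val(s) be the maximal probability of reaching a good EC from s using only permitted transitions.

A *challenge* is a pair (c,x) with x ∈ 𝒮_c. It is *answered* by a nonempty path that ends in W_c, or whose label w makes x·h_c(w) a witness. Let val(s,c,x) be the maximal probability of first answering (c,x) and then reaching a good EC, again using only permitted transitions.

For small ε > 0 and 1 ≤ ℓ ≤ D, put

$$\rho_\ell=\varepsilon^{3^\ell},\qquad P_\ell=\varepsilon/\rho_\ell,\qquad \tau=\varepsilon^{3^{D+1}}.$$

The *tower* has the state *idle* at level 0, and a state (ℓ,c,x) at each level ℓ = 1,…,D for each challenge (c,x). After a transition (s,a,σ,s′), the learner has up to three choices.

- **Quit** is always available. It ends the episode with reward 0.
- **Go** is available if the transition is permitted. It pays τ in idle and −τP_ℓ at level ℓ ≥ 1. Exactly one of the following then happens.
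  - With probability τ, the episode ends.
  - For each level ℓ′ above the current one and each c′ ∈ I, with probability ρ_{ℓ′}/|I| the tower moves to (ℓ′, c′, h_{c′}(σ)).
  - Otherwise, the tower makes its *default move*. Idle stays idle. The state (ℓ,c,x) moves to idle if x·h_c(σ) is a witness, and to (ℓ, c, x·h_c(σ)) if not.
- **Waive** is available in (ℓ,c,x) if the transition is permitted and s′ ∈ W_c. It acts like go, except that the default move leads to idle.

All values lie in [0,1]. Constants in asymptotic notation may depend on the task and the objectives, but not on ε.

**Lemma 3.** The tower's optimal values satisfy

V(s, idle) = val(s) + O(ε) and V(s, (D,c,x)) = val(s,c,x) + O(ε).

*Proof.* *Lower bounds.* From idle, follow an optimal positional strategy for reaching a good EC. Quit if this becomes impossible or if a challenge arrives first. This phase takes O(1) expected steps, so a challenge arrives with probability O(ε).

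Inside the good EC, play uniformly at random and waive whenever possible. Every challenge is then answered or replaced within O(1) expected steps. The episode lasts 1/τ steps in expectation, of which O(ρ_ℓ/τ) are spent at level ℓ. The expected reward is 1 − O(ρ₁ + Σ_ℓ P_ℓρ_ℓ) = 1 − O(ε).

From (D,c,x), first answer the challenge optimally. No new challenge can interrupt this, and it costs O(τP_D) = O(ε).

*Upper bounds.* Rewards are nonpositive until idle is reached, so the second bound follows from the first. Fix an optimal positional strategy, started in (s, idle).

The *mass* of a kind of step is τ times its expected number of occurrences. The total mass is at most 1. Steps that end the episode have mass at most τ. Since the value is nonnegative, steps at level ℓ ≥ 1 have mass at most 1/P_ℓ + τ. Put θ_ℓ = ερ₁⋯ρ_ℓ, with θ₀ = ε. Then

$$\text{mass at levels above }\ell=O(\theta_\ell^2),\qquad \rho_{\ell+1}=\varepsilon\theta_\ell^2,\qquad \tau=\varepsilon\theta_D^2. \tag{1}$$

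Let y be the vector of masses of the MDP's state-action pairs. It satisfies flow conservation at every state up to an error of τ. By Hoffman's bound [8], y is within O(τ) of a nonnegative vector that conserves flow exactly. Such a vector is a nonnegative combination of finitely many fixed extreme rays, each supported on an EC. For each ℓ, this gives:

> (∗) A pair of mass Ω(θ_ℓ) lies in an EC all of whose pairs have mass Ω(θ_ℓ).

Take any pair of mass at least ε. We construct ECs H₀ ⊆ ⋯ ⊆ H_D that contain it, such that all pairs of H_ℓ have mass Ω(θ_ℓ). Statement (∗) provides H₀.

Given H_ℓ, take one of its transitions e = (s₁,a,σ,s′) and some c ∈ I. By (1), e has mass Ω(θ_ℓ) even if we count only steps at levels at most ℓ that do not quit. It therefore sends mass λ = Ω(θ_{ℓ+1}) into the product state (s′, (ℓ+1, c, h_c(σ))).

Call a product state *heavy* if its mass is at least ηλ, for a small constant η. Let Z be the set of heavy states at level ℓ+1 that are reachable from this state by default moves through heavy states at that level.

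Suppose that no default move leads from Z to idle. Mass then leaves Z only in three ways:

- by ending the episode, which accounts for at most τ;
- by a higher challenge, which accounts for o(λ) by (1);
- by entering a state that is not heavy, which accounts for O(ηλ).

For small η and ε, their sum is less than the mass λ that enters Z. This is impossible.

So some path that starts with e, and uses only pairs of mass Ω(θ_{ℓ+1}), is a witness for L_c or reaches W_c. Add to H_ℓ the ECs that (∗) provides for the pairs of these paths, for all e and c. Consecutive ECs along a path overlap, so the result is an EC H_{ℓ+1}.

All transitions of H_D are permitted, since forbidden transitions have mass at most τ. If H_D meets W_c, it lies inside W_c. Lemma 2, applied to the remaining components, shows that H_D contains a good EC. Hence val = 1 throughout H_D.

It follows that steps from states with val < 1 have total mass O(ε). Steps from states with val = 1 have mass at most the probability of reaching such a state without quitting. That probability is at most val(s). The value is at most the total mass, so it is at most val(s) + O(ε). ∎

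### 3.3 From the Lexicographic Order to Conjunctions

For 1 ≤ j ≤ k+1, call an action at s *j-preserving* if E[pᵢ(s′) | s,a] = pᵢ(s) for all i < j. Let M_j be the MDP restricted to these actions.

*Task j* is played on M_j and permits all transitions. Its components are those with o(c) ≤ j. It has W_c = {s : p_{o(c)}(s) = 0} if o(c) < j, and W_c = ∅ if o(c) = j. No transition of M_j leaves these sets. Write val_j for the values of this task.

**Lemma 4.** We have val_j = p_j for j ≤ k, and val_{k+1} = 1.

*Proof.* Let s lie in a good EC of task j ≤ k. Uniform play in this EC almost surely satisfies φ_j and every φᵢ with i < j and pᵢ(s) > 0. Optimality of p(s) then forces p_j(s) = 1. Every j-preserving action satisfies E[p_j(s′)] ≤ p_j(s). Together these facts give val_j ≤ p_j.

Conversely, fix an optimal finite-memory strategy. By prefix independence, it remains optimal after every history of positive probability, so it uses only (k+1)-preserving actions. In a bottom SCC of the resulting Markov chain, each φᵢ holds with probability 0 or 1, and this probability equals pᵢ.

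If the SCC is winning for L_c, so is the EC onto which it projects, because witness paths project to witness paths (Lemma 1). Every bottom SCC thus projects to a good EC of task k+1. Those that satisfy φ_j also project to good ECs of task j. ∎

Values alone do not tell us how to play, so we add D+2 further tasks. For t = k+2,…,k+D+2, *task t* is task k+1 with fewer permitted transitions. It permits (s,a,σ,s′) exactly when

$$\mathrm{val}_{t-1}(s',c,h_c(\sigma))=1\quad\text{for all components }c. \tag{2}$$

By induction, the permitted sets decrease with t.

### 3.4 From Towers to a Reward Machine

We now combine the towers of all m = k+D+2 tasks into one machine that knows nothing about the MDP. Define parameters from the last tower to the first:

$$w_m=1/\varepsilon,\qquad \varepsilon_t=\varepsilon/w_t,\qquad \tau_t=\varepsilon_t^{3^{D+1}},\qquad w_{t-1}=w_t/(\varepsilon\tau_t).$$

Tower t uses ε_t in place of ε, and its rewards are multiplied by w_t. Write idle_t for its idle state, and put j = min(t, k+1).

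All MDP actions are available, and so are quit and go. Waive is available in every challenge state with o(c) < j. Whenever the idealised tower would end the episode, tower t takes one of the following *exits*.

- The **base exit** β_j moves to a uniformly random element of {sink, idle₁, …, idle_{j−1}}.
- The **waiver exit** for component c acts like β_j, except that the outcome idle_{o(c)} is replaced by a draw from β_{o(c)}.
- The **guard exit** exists for t > k+1. It pays −w_{t−1} and moves to state (D, c, h_c(σ)) of tower t−1, for a uniformly random component c.

Quitting takes the base exit. After go or waive, the exit is drawn uniformly from the applicable ones: the base exit, the guard exit if it exists, and the waiver exit if the choice was waive.

Every move reaches the sink with positive probability. We have therefore defined a reward machine 𝓡_ε, with initial state idle_k and at most m(1+DN) states. Put

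$$B_j(s)=\sum_{i<j}\frac{w_i\,p_i(s)}{i+1}.$$

**Lemma 5.** Fix M. For every tower t, with j = min(t, k+1), the values of 𝓡_ε satisfy

$$V(s,\mathrm{idle}_t)=B_j(s)+w_t\,\mathrm{val}_t(s)+O(\varepsilon),$$
$$V(s,(D,c,x)_t)=B_j(s)+w_t\,\mathrm{val}_t(s,c,x)+O(\varepsilon).$$

If a is j-preserving, then

$$Q(s,\mathrm{idle}_t,a)=B_j(s)+w_t\sum_{\text{permitted }(s,a,\sigma,s')}T(s,a)(\sigma,s')\,\mathrm{val}_t(s')+O(\varepsilon).$$

Otherwise, Q(s, idle_t, a) ≤ B_j(s) − w_t for small ε.

*Proof.* We use induction on t. An episode leaves tower t once. Replacing the values of its exit targets by the formulas above, without error terms, therefore changes its values by O(ε).

By Lemma 4, idleᵢ is then worth Bᵢ + wᵢpᵢ for i ≤ k. Induction on j shows that the average of 0 and these values for i < j is B_j. On arrival in s′, the exits are consequently worth:

- base exit: B_j(s′);
- waiver exit: B_j(s′) − w_{o(c)} p_{o(c)}(s′)/j;
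- guard exit: B_j(s′) − w_{t−1}(1 − avg_c val_{t−1}(s′,c,h_c(σ))).

Subtract B_j(s) from the values in tower t. The resulting Bellman equations have the tower's own rewards and two additional terms.

The first term is the drift E[B_j(s′)] − B_j(s) of the action. It is zero for j-preserving actions. For other actions it is at most −Ω(w_{t−1}), since the first nonzero drift of a coordinate pᵢ is negative and w_{i+1}/wᵢ → 0.

The second term is the expected loss from waiver and guard exits. It is zero for choices that are available in the idealised tower. For other choices it is at most −Ω(τ_t w_{t−1}) = −Ω(w_t/ε).

The shifted values lie in [0, w_t]. The lower bound comes from taking a preserving action and quitting. The upper bound holds because the additional terms are nonpositive and the tower's own expected reward is at most w_t.

For small ε, any non-preserving action or unavailable choice therefore has shifted value below −2w_t and is never optimal. The shifted values, divided by w_t, thus solve the equations of the idealised tower. Lemma 3 gives both formulas for V, with error O(w_t ε_t) = O(ε). The formula for Q follows from one Bellman step, in which the tower leaves idle with probability O(ε_t) unless the learner quits. ∎

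### 3.5 Wrapping Up: Decoding a Strategy

For 0 ≤ r ≤ D+1, let Y_r be the set of pairs (s,a) of M_{k+1} whose transitions are all permitted in task t = k+1+r and lead to states with val_t = 1.

These sets can be read from the Q-table. By Lemmas 4 and 5, for small ε,

$$(s,a)\in Y_r\iff Q(s,\mathrm{idle}_t,a)-w_t>V(s,\mathrm{idle}_{k+1})-w_{k+1}-1 . \tag{3}$$

Indeed, the right side of the inequality is B_{k+1}(s) − 1 + O(ε). The left side is B_{k+1}(s) + O(ε) on Y_r, and at most B_{k+1}(s) − Ω(1/ε) elsewhere. The test remains correct if every Q-value is off by at most 1/4.

In this subsection, "good" refers to task k+1. The sets have three properties.

- **(Y1)** The sets decrease with r, and Y₀ consists of all pairs of M_{k+1}. Every successor of a pair in Y_r has an action in Y_r. From every state with such an action, a good EC is reachable through Y_r.
- **(Y2)** Every good EC is contained in every Y_r.
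- **(Y3)** For r ≤ D, every transition of a pair in Y_{r+1} starts, for each c, a path through Y_r that is a witness for L_c or reaches W_c.

Property (Y1) holds because a state has an action in Y_r exactly when its value in task k+1+r is 1. For (Y2), use induction on r: uniform play in a good EC almost surely answers every challenge started on its transitions, so these satisfy (2). For (Y3), take a strategy that attains the value 1 in (2). Until it has answered, it can use only pairs in Y_r.

The *deployed strategy* has a memory r ∈ {0,…,D}, initially 0. In state s it does the following.

1. With probability 1/2, it sets r to the largest r′ ≤ D for which s has an action in Y_{r′}.
2. It plays a uniformly random action a with (s,a) ∈ Y_r.
3. If r > 0 and (s,a) ∉ Y_{r+1}, it decreases r by one.

By (Y1), step 2 is always possible.

**Lemma 6.** The deployed strategy is lexicographically optimal.

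*Proof.* Take a bottom SCC X of the Markov chain that the strategy induces. Let r be the least memory value used in step 2 within X, and let H be the set of pairs played in X.

If r > 0, step 3 never lowers the memory from r, by minimality. The same is true by definition if r = 0. The memory can therefore remain r along any path through Y_r. It follows that H is a bottom SCC of Y_r, and that H and X have the same path labels.

Suppose that r = 0, and put H₀ = H. Given a bottom SCC H_q of Y_q with q < D, it contains a good EC by (Y1). By (Y2), it therefore contains a bottom SCC H_{q+1} of Y_{q+1}.

For each c with H₀ not inside W_c, (Y3) shows that every edge of H_{q+1} starts a witness path in H_q. Lemma 2, applied to H_D ⊆ ⋯ ⊆ H₀, shows that some H_q is good. By (Y2), this H_q lies in Y_{D+1}.

The chain X visits H_q and there raises its memory to D with positive probability. From then on it plays only pairs of Y_D, which keep it in H_q, so it never lowers its memory again. This contradicts r = 0.

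Thus r > 0, and H ⊆ Y_{r+1} because the memory is never lowered from r. By (Y3) and Lemma 1, H is good.

Finally, the strategy uses only (k+1)-preserving actions, so each pᵢ(sₙ) is a bounded martingale. Since all bottom SCCs are good, φᵢ holds almost surely on the event that its limit is positive. Hence Pr(φᵢ) ≥ pᵢ(s₀) for every i. ∎

**Theorem 1.** Let φ₁,…,φₖ be conjunctions of splice-closed components. The machines 𝓡_ε have at most (k+D+2)(1+DN) states and form a faithful family. For every finite MDP and all sufficiently small ε, test (3) yields a lexicographically optimal randomised strategy with D+1 memory states. This remains true for any Q-table within 1/4 of the optimal one.

*Proof.* By Lemmas 4 and 5, V(s₀, idle_k) = B_k(s₀) + w_k p_k(s₀) + O(ε). Since w_{i+1}/wᵢ → 0 and w_k → ∞, this ranks any finite set of MDPs correctly for small ε. The remaining claims follow from (3) and Lemma 6. ∎

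For such ε, under the usual exploration and step-size conditions [14], Q-learning almost surely yields an exactly optimal strategy after finitely many updates. A Streett pair on letters is recognised by a semigroup with at most four elements. Treating d pairs as separate components therefore gives O(d³) states.

## 4 All Other Objectives Need Exponentially Many States

For L ⊆ Σ^ω, the *k interleaved copies* of L are objectives over Σ × {1,…,k}. Objective i holds if the letters tagged i form an infinite word in L. We show that every faithful family for these objectives is large unless L is splice-closed.

Fix a machine with state set U. For a letter σ and f ∈ ℝ^U, put

$$(T_\sigma f)(u)=\max_b\Big[R(u,\sigma,b)+\sum_{u'}\delta(u,\sigma,b)(u')f(u')\Big],$$

and extend this to words by T_{σw} = T_σ ∘ T_w. These operators are monotone. Because of discounting, for nonempty w,

$$\max(f-g)>0\ \Longrightarrow\ \max(T_wf-T_wg)<\max(f-g). \tag{4}$$

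We identify an ultimately periodic word with the MDP that generates it. All MDPs in this section are deterministic.

### 4.1 Objectives That Depend on Prefixes

**Lemma 7.** If L is ω-regular but not prefix-independent, and k ≥ 2, every faithful family contains a machine with at least $\binom{k}{\lfloor k/2\rfloor}$ states.

*Proof.* There are finite words v, v′ and an ultimately periodic word w with vw ∈ L and v′w ∉ L. Let X range over the subsets of {1,…,k} of size ⌊k/2⌋. Let z_X supply v to the copies in X and v′ to the others. Let w_X supply w to the copies in X, in round-robin order, and nothing to the others. Write V_X ∈ ℝ^U for the value vector of w_X.

The word z_X w_{X′} satisfies exactly the objectives in X ∩ X′. Thus z_X w_X is strictly better than the MDP that emits z_X and then offers all w_{X′} with X′ ≠ X. Take a machine that ranks all these MDPs correctly.

By monotonicity of T_{z_X}, the inequality V_X ≤ max_{X′≠X} V_{X′} fails at some u. At this u, the set X is the unique maximiser of V_X(u). Different sets X therefore need different states. ∎

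### 4.2 From Failed Splicing to Inequalities

Now let L be prefix-independent. Suppose that, for some recognising morphism h, there are witness words y₀,…,y_{q−1} with (y₀⋯y_{q−1})^ω ∉ L. Repeating the list if necessary, we assume that q is even, and we index it by ℤ_q.

Choose words xᵢ with h(yᵢxᵢyᵢ) = h(yᵢ). Then h(yᵢxᵢ) is an idempotent in the J-class of h(yᵢ), so (yᵢxᵢ)^ω ∈ L.

Let k = nB, where B is a large even constant chosen below. Any leftover copies receive no letters and play no role.

A *vertex* is a pair v = (t,z) ∈ ℤ_q^k × {0,1}^k. We call t its *track* and t − z its *cube*. Each cube has 2^k vertices. Changing zᵢ from 1 to 0 emits the word y_{tᵢ} in copy i, and changing it from 0 to 1 emits x_{tᵢ}.

For each track, fix a cyclic tour of its 2^k vertices. Following the tour from v generates a periodic word that satisfies all k objectives. Let V_v ∈ ℝ^U be its value vector.

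Split the copies into n blocks of size B. A *pointer* A selects one copy from each block. A vertex (t,z) is a *source* for A if z vanishes on A. Its *targets* are the vertices (t′,z′) of the same cube for which z′ does not vanish on A.

The MDP N_A has the sources as its decision states. At a source, the learner silently jumps to a target. It then follows that target's tour, for between 1 and 2^k moves, to a source of its choice.

Every run of N_A violates an objective. To see this, consider a copy i ∈ A. A jump either leaves it unchanged or takes it from (tᵢ,0) to (tᵢ+1,1), and each jump advances some copy in A. Between consecutive advances, a copy on track a emits a word in (y_a x_a)\* y_a, whose image is h(y_a). A copy that advances infinitely often thus emits a word that, up to a prefix, is equivalent to (y₀⋯y_{q−1})^ω.

**Lemma 8.** Suppose that a machine ranks every tour above every N_A, for all starting vertices. Then there are real numbers d(A,t) such that, for each pointer A and source v = (t,z), some state u = u(A,v) satisfies

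$$V_v(u)-d(A,t)>V_{v'}(u)-d(A,t')\quad\text{for all targets }v'=(t',z'). \tag{5}$$

*Proof.* Fix A, and let F_v be the value vector of N_A at a source v. The number d_v = max(V_v − F_v) is positive by assumption. Let d(A,t) be the minimum of d_v over the sources on track t. Let u attain d_v, so that V_v(u) − d(A,t) ≥ F_v(u).

Take a target v′ on track t′. Choose a source v″ on that track with d_{v″} = d(A,t′), and let w be the nonempty tour word from v′ to v″. Then V_{v′} = T_w V_{v″} and F_v ≥ T_w F_{v″}. By (4), V_{v′}(u) − F_v(u) < d(A,t′). Combining the two inequalities gives (5). ∎

### 4.3 From Inequalities to Entropy

We need one consequence of hypercontractivity. There is a constant κ ∈ (0,1/2], depending only on q, with the following property. If E ⊆ ℤ_q^k has density α, then

$$f(b)=\Pr_{z'\in\{0,1\}^k}[\,b+z'\in E\,]\quad\text{satisfies}\quad\|f\|_2\le\alpha^{1/2+\kappa}. \tag{6}$$

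Here z′ is uniform, and norms use the uniform probability measure.

To derive this, observe that averaging over b and b+1 multiplies every nontrivial character of ℤ_q by a number of modulus at most ρ = cos(π/q) < 1. Thus ‖f‖₂ ≤ ‖𝖭_ρ 1_E‖₂, where 𝖭_ρ is the standard noise operator. The general hypercontractivity theorem [9, Chapter 10] provides p ∈ (1,2), depending only on q and ρ, such that ‖𝖭_ρ g‖₂ ≤ ‖g‖_p for all g and k. Take κ = 1/p − 1/2.

**Lemma 9.** Condition (5) implies log|U| ≥ (κ − 3/log B)n − 3, with logarithms to base 2.

*Proof.* *Normalising d.* Consider sets E of pairs (A,t) in which each pointer is paired with a fraction 2⁻ⁿ of the tracks, and each track with a fraction 2⁻ⁿ of the pointers. These degrees are integers because q and B are even. Choose such an E that maximises Σ_E d(A,t).

The linear relaxation of this bipartite problem is feasible and integral. By duality, there are numbers g(t) and g′(A) such that d(A,t) − g(t) − g′(A) is nonnegative on E and nonpositive outside E.

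Put Ṽ_{(t,z)}(u) = V_{(t,z)}(u) − g(t) and E_A = {t : (A,t) ∈ E}. If t ∈ E_A, then (5) gives

$$\tilde V_v(u(A,v))>\tilde V_{v'}(u(A,v))\quad\text{for every target }v'\text{ whose track is outside }E_A. \tag{7}$$

Draw (A,t) uniformly from E. Draw z uniformly among the vectors that vanish on A. Put v = (t,z), b = t − z and u = u(A,v). We bound the entropy H(v) from both sides.

*Upper bound.* Sort the vertices of cube b by decreasing Ṽ(u), breaking ties in a fixed way. Let π be the position of v. The triple (b,u,π) determines v.

Exactly 2^{k−n} vertices of the cube are not targets. By (7),

$$\pi\le 2^{k-n}+2^k f_A(b),$$

where f_A is the function in (6) for E_A. Given A, the density of b relative to the uniform measure is 2ⁿ·Pr_z[b+z ∈ E_A]. This is an average of translates of 2ⁿ·1_{E_A}, so its 2-norm is at most 2^{n/2}.

Cauchy–Schwarz and (6) give 𝔼f_A(b) ≤ 2^{−κn}. Hence 𝔼π ≤ 2^{k+1−κn}. A positive integer random variable satisfies H(π) ≤ log(e·𝔼π). Therefore

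$$H(v)\le k\log q+\log|U|+k-\kappa n+3. \tag{8}$$

*Lower bound.* The track t is uniform, and H(A | t) = n log B − n. Write A_j and z^j for the parts of A and z in block j.

Condition on t and A₁,…,A_{j−1}, and let μ be the conditional distribution of A_j. The density of z^j relative to the uniform measure is 2Σᵢ μᵢ·1[zᵢ = 0], whose second moment is 1 + Σᵢ μᵢ². By Jensen's inequality, the entropy of z^j is at least

$$B-\log\Big(1+\sum_i\mu_i^2\Big)\ \ge\ B-\tfrac32\max_i\mu_i .$$

Also H(μ) ≤ 1 + (1 − maxᵢ μᵢ) log B, so

$$\max_i\mu_i\le\frac{1+\log B-H(\mu)}{\log B}.$$

By the chain rule, the expectations of log B − H(μ) sum to n over the blocks. Given t and A₁,…,A_{j−1}, the earlier blocks of z are independent of z^j. Consequently,

$$H(z\mid t)\ \ge\ \sum_j H(z^j\mid t,A_1,\dots,A_{j-1})\ \ge\ k-\frac{3n}{\log B}.$$

Adding H(t) = k log q and comparing with (8) proves the lemma. ∎

**Theorem 2.** If an ω-regular language L is not splice-closed, every faithful family for k interleaved copies of L contains a machine with 2^Ω(k) states. The constant in the exponent depends only on L.

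*Proof.* If L is not prefix-independent, apply Lemma 7. Otherwise, choose B with 3/log B ≤ κ/2, and let n = ⌊k/B⌋. The tours and the MDPs N_A, with all their starting vertices, form a finite set. Some member of the family ranks them correctly. Lemmas 8 and 9 give it at least 2^{κn/2−3} states. ∎

**Theorem 3 (Dichotomy).** Let L be ω-regular. If L is splice-closed, k interleaved copies of L have a faithful family with O(k³) states, from which optimal strategies can be decoded as in Theorem 1. Otherwise, every faithful family needs 2^Ω(k) states. It is decidable which case holds.

*Proof.* Let L be splice-closed, with semigroup 𝒮. To recognise copy i, adjoin a fresh identity to 𝒮 and map the letters of other copies to it. This identity is not accepting. A word is a witness exactly when its projection to copy i is a witness. Each copy is therefore splice-closed, with a semigroup of size at most |𝒮|+1. Thus N and D are O(k), and Theorem 1 applies. The second case is Theorem 2.

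The proof of Theorem 2 applies whenever any recognising morphism violates the splicing condition. The condition therefore does not depend on the morphism. To decide it, check prefix independence and compute one recognising semigroup. Then check that all idempotents in the subsemigroup generated by its witnesses are accepting. ∎

## 5 Conclusion

For interleaved copies of one ω-regular property, the number of reward states is either at most cubic or exponential, and splice-closure decides which. Fairness requirements with assumptions on letters and regular guarantees lie on the polynomial side, in any mixture and any priority order. For them, neither the product of the automata nor the tracker is needed. Properties that depend on prefixes, and even the requirement that a factor ab eventually stops occurring, lie on the exponential side, however the rewards are designed.

The polynomial construction saves states at the price of numerical range: for k copies, its parameters are powers of ε with exponents up to 2^{O(k²)}. We leave open whether polynomially many states and polynomially many bits of precision can be achieved together.
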